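\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Rel}{\mathbin{\mathbf{R}}}
\newcommand{\sol}{\mathcal{S}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\tick}{\mathrm{tick}}
\newcommand{\wrt}{\mathrm{wr}}
\newcommand{\rd}{\mathrm{rd}}
\renewcommand{\phi}{\varphi}

\title{Solution Spaces in Parametric LTL Realizability:\\ Limit Cones and Their Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution space of a specification in Parametric Linear Temporal Logic (PLTL), i.e., the set of parameter valuations for which it is realizable. We show that every solution space coincides with a cone, except within a bounded distance of the cone's boundary. For formulas with one parameter $x$ on eventually operators and one parameter $y$ on always operators, we characterize the resulting tradeoffs up to an additive constant. If the optimal $x$ is finite for every $y$, then it is $\lambda y+O(1)$, and a real $\lambda\ge 0$ is such a slope if, and only if, $n\mapsto\lfloor\lambda n\rfloor$ is computable in time $2^{O(n)}$. For instance, there is a formula whose optimal bound is $\lceil\pi y\rceil$ for all $y\ge1$.

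With more parameters, the boundary may be curved. If both kinds of parameters are present and their ratios are bounded by a constant, then every monotone cone with a polynomial-time membership test agrees with the solution space of some formula.
\end{abstract}

\section{Introduction}

A specification with several time bounds rarely has a single best solution: asking for more in one parameter has to be paid for in another. For Parametric LTL (PLTL), these tradeoffs are recorded by the \emph{solution space} of a formula, the set of parameter valuations for which it is realizable. Tentrup, Weinert, and Zimmermann~\cite{TWZ16} analyzed the tradeoff between the size of a strategy and the bound it realizes. They left the tradeoffs between different parameters, and the study of the solution space, as an open problem. We show that every solution space is a cone up to a bounded error. For one parameter of each kind, we determine exactly which exchange rates between the two are possible.

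PLTL was introduced by Alur, Etessami, La Torre, and Peled~\cite{AELP01}. It adds to LTL the operators $\F_{\le x}$ (``within $x$ steps'') and $\G_{\le y}$ (``for the next $y$ steps''), where no variable may be used for both. Prompt-LTL~\cite{KPV09} is the fragment with a single variable $x$. As an example, consider an arbiter for $m$ mutually exclusive clients that has to satisfy $\G(q_i\rightarrow\F_{\le x}\G_{\le y}\,p_i)$ for each client~$i$. A round-robin strategy does so whenever $x\ge m(y+1)-1$. Examples of this kind suggest that tradeoffs are governed by linear inequalities with rational coefficients.

The classical results on solution spaces concern their extreme points. Zimmermann~\cite{Zim13} decided emptiness, finiteness, and universality in doubly-exponential time, and he computed optimal valuations for formulas with only one kind of variable. Alur et al.~\cite{AELP01} studied the corresponding sets for model checking. They also showed that emptiness becomes undecidable if a variable may bound both kinds of operators. This rules out an effective exact description by linear constraints, but it does not tell which sets occur, or what they look like on a large scale. Many undecidability results are likewise known for parametric timed automata (see~\cite{And19} for a survey).

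\subsection{Our Contributions}

All running times below are measured in the magnitude of the numbers involved, not in their bit length.

First, we show that every solution space agrees with a closed cone, its \emph{limit cone}, outside a bounded neighborhood of the cone's boundary (Theorem~\ref{thm:cone}). Furthermore, for a fixed formula, one can decide in exponential time on which side of this boundary a positive integer point lies, however close to it the point is (Theorem~\ref{thm:sign}). On the boundary itself, either answer may be given.

Secondly, we construct a game in which the players measure the ratios between the parameters and hand the result to an arbitrary exponential-time algorithm (Theorem~\ref{thm:measure}). This is the main technical step. It requires variables of both kinds and a constant bound on the ratios.

Thirdly, we derive the possible tradeoffs. With one variable of each kind, the two previous results match: the optimal $x$ is either eventually infinite or $\lambda y+O(1)$, and the slopes $\lambda$ are precisely the non-negative reals for which $\lfloor\lambda n\rfloor$ is computable in time $2^{O(n)}$ (Theorem~\ref{thm:slopes}). These include $\pi$ and all positive algebraic numbers. With $d$ variables, including both kinds, every monotone cone decidable in time $2^{O(n^{1/(6d)})}$ agrees with a solution space on any prescribed range of bounded ratios (Theorem~\ref{thm:universal}). An example is $x^2\ge y_1^2+y_2^2$. The restriction to bounded ratios cannot be dropped. For $d\ge3$, a polynomial gap in the exponent remains between our necessary and our sufficient condition.

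We build on several known ideas. Replacing bounds by blocks is the basis of the alternating color technique of Kupferman, Piterman, and Vardi~\cite{KPV09}, which also underlies the approximation algorithm of~\cite{TWZ16}. Replacing blocks by elements of a finite semigroup was used for delay games by Holtmann, Kaiser, and Thomas~\cite{HKT12}. Storing a tape in the last time unit of a play, and letting the opponent point out errors, is familiar from undecidability proofs for timed systems~\cite{AD94,DGRR09}. Those proofs rely on testing a distance for equality, for which PLTL has no operator, and our construction is designed to do without such tests. Finally, Miller~\cite{Mil00} showed that irrational constants allow timed automata to compute. Here, no irrational constant is supplied: it emerges from a finite formula.

\section{Definitions}

We write $\nats$ for the non-negative and $\nats_+$ for the positive integers. Fix disjoint finite sets $I$ and $O$ of input and output propositions. Also, fix disjoint finite sets $X$ and $Y$ of variables such that $V=X\cup Y$ is non-empty.

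\subsection{Parametric LTL}

PLTL formulas are generated by
\[
\phi::= p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\X\phi\mid\phi\U\phi\mid\phi\Rel\phi\mid\F_{\le x}\phi\mid\G_{\le y}\phi
\]
with $p\in I\cup O$, $x\in X$, and $y\in Y$. We use the usual derived operators and negate variable-free formulas freely. A formula is evaluated on a word in $(2^{I\cup O})^\omega$ with respect to a valuation $\alpha$ of the variables. The \emph{range} of a variable $z$ at position $n$ consists of the positions $n'$ with $n\le n'\le n+\alpha(z)$. The formula $\F_{\le x}\psi$ holds at $n$ if $\psi$ holds somewhere in the range of $x$, and $\G_{\le y}\psi$ holds at $n$ if $\psi$ holds everywhere in the range of $y$. We are interested in $\alpha\in\nats^V$, but it is convenient to admit all $\alpha\in\reals^V$. Negative values give empty ranges.

A structural induction shows that satisfaction is preserved if the ranges of variables in $X$ are enlarged and those of variables in $Y$ are shrunk, even if this is done separately at each position. We refer to this as \emph{monotonicity}.

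\subsection{Realizability and Solution Spaces}

The realizability game proceeds in infinitely many rounds. In each of them, Player~$I$ (he) chooses a subset of $I$ and Player~$O$ (she) answers with a subset of $O$. The union of the two is the next letter of the play. The formula $\phi$ is \emph{realizable with respect to} $\alpha$ if Player~$O$ has a strategy all of whose plays satisfy $\phi$ at position $0$ with respect to $\alpha$. Let $\sol(\phi)\subseteq\reals^V$ be the set of these valuations. The \emph{solution space} of $\phi$ is $\sol(\phi)\cap\nats^V$.

Write $\alpha\sqsubseteq\beta$ if $\alpha(x)\le\beta(x)$ for all $x\in X$ and $\alpha(y)\ge\beta(y)$ for all $y\in Y$. A subset of $\reals^V$ is \emph{monotone} if it is upwards-closed under $\sqsubseteq$, as $\sol(\phi)$ is. Let $\mathbf e$ be the valuation that is $1$ on $X$ and $-1$ on $Y$, and let $|\alpha|=\max_z|\alpha(z)|$. A \emph{cone} is a subset of $\reals^V$ that is closed under multiplication by positive reals. It need not be convex.

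We use standard facts on Ehrenfeucht--Fra\"iss\'e games, $\omega$-automata, and parity games~\cite{Tho97,GTW02}. We also use that every problem decidable in time $2^{O(n)}$ is decided by an alternating Turing machine in space $O(n)$~\cite{CKS81}.

\section{Approximating Solution Spaces by Cones}
\label{sec:cones}

Throughout this section, we fix a formula $\phi$ and write $\sol$ for $\sol(\phi)$. We begin by showing that, if ranges are measured in blocks, then the lengths of the blocks hardly matter.

Let $\Pi$ be a partition of $\nats$ into finite intervals, called blocks and numbered $0,1,2,\ldots$ from left to right. Let $\blk(n)$ be the number of the block containing $n$. Given a family $g$ of functions $g_z\colon\nats\to\mathbb Z$ for $z\in V$, let $\game(g,\Pi)$ be the realizability game for $\phi$ in which the range of $z$ at $n$ is
\[
\{n'\ge n\mid\blk(n')\le g_z(\blk(n))\}.
\]

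\begin{lemma}
\label{lem:blocks}
One can compute from $\phi$ a number $c\in\nats_+$ such that the following holds for every $g$. If Player~$O$ wins $\game(g,\Pi)$ for one partition whose block lengths are multiples of $c$, then she wins it for every such partition.
\end{lemma}

\begin{proof}
The winning condition is expressed by a first-order sentence over the order, the letters, and the binary relations $\blk(n')\le g_z(\blk(n))$. The sentence depends only on $\phi$. Let $k$ be its quantifier rank. The \emph{type} of a non-empty finite word is its class under equivalence for first-order sentences of rank $k$. The types form a computable finite semigroup $\Theta$.

Consider two plays, partitioned by $\Pi$ and $\Pi'$, whose $i$-th blocks have the same type for every $i$. Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game on them by always answering in the block with the same number, following a winning strategy for that pair of blocks. This preserves the additional relations, as they depend only on block numbers. Hence, both plays have the same winner.

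Let $E_L$ be the family of those $U\subseteq\Theta$ for which Player~$O$ can enforce, in $L$ rounds, a word whose type is in $U$. We have $U\in E_{L+1}$ if, and only if,
\[
\bigl\{\theta\mid\{\theta'\mid\theta\theta'\in U\}\in E_1\bigr\}\in E_L .
\]
Thus, $E_L$ determines $E_{L+1}$, the sequence is ultimately periodic, and we can compute a $c$ with $E_c=E_{2c}=E_{3c}=\cdots$.

Now, let all block lengths of $\Pi$ and $\Pi'$ be multiples of $c$, and let $\sigma$ win $\game(g,\Pi)$. After $i$ blocks of $\game(g,\Pi')$, Player~$O$ keeps an auxiliary play prefix that is consistent with $\sigma$ and consists of $i$ blocks of $\Pi$ with the same types. Let $U$ be the set of types of the possible next blocks under $\sigma$. Then $U\in E_c$, so she can enforce that the next block of the real play has a type in $U$. She then extends the auxiliary prefix by a block of that type that is consistent with $\sigma$. In the limit, she wins the auxiliary play, and therefore the real one.
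\end{proof}

This allows us to rescale valuations in both directions, at the price of an additive error.

\begin{theorem}
\label{thm:cone}
For every PLTL formula $\phi$, there are a closed monotone cone $\cone(\phi)$ and a constant $\kappa$, computable from $\phi$, such that
\[
\cone(\phi)+\kappa\mathbf e\ \subseteq\ \sol(\phi)\ \subseteq\ \cone(\phi)-\kappa\mathbf e .
\]
\end{theorem}

\begin{proof}
If $\sol$ is empty or all of $\reals^V$, then we take $\cone(\phi)=\sol$. So, assume otherwise.

Suppose that all blocks have length $L$ and that $g_z(i)=i+k_z$ for integers $k_z$. Then the range of $z$ at $n$ contains all positions from $n$ to $n+Lk_z$ and none beyond $n+L(k_z+1)$. Let $L$ and $L'$ be positive multiples of $c$ and let $\alpha\in\sol$. Choose $k_x=\lceil\alpha(x)/L\rceil$ for $x\in X$ and $k_y=\lfloor\alpha(y)/L\rfloor-1$ for $y\in Y$. By monotonicity, Player~$O$ wins the game with blocks of length $L$. By Lemma~\ref{lem:blocks}, she wins it with blocks of length $L'$. Applying monotonicity once more, we obtain
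\begin{equation}
\label{eq:scale}
\alpha\in\sol\quad\Longrightarrow\quad (L'/L)\,\alpha+2L'\mathbf e\in\sol .
\end{equation}

Define $\mu(\alpha)=\inf\{s\in\reals\mid\alpha+s\mathbf e\in\sol\}$. As $\sol$ is monotone and non-trivial, $\mu$ is finite, non-increasing with respect to $\sqsubseteq$, and $1$-Lipschitz, and it satisfies $\mu(\alpha+s\mathbf e)=\mu(\alpha)-s$. Using \eqref{eq:scale} with $(L,L')=(c,mc)$ and with $(L,L')=(mc,c)$ yields
\[
|\mu(m\alpha)/m-\mu(\alpha)|\le 2c\qquad\text{for all $\alpha\in\reals^V$ and $m\in\nats_+$.}
\]
We conclude with a limit argument in the style of Hyers~\cite{Hye41}. Substituting $n\alpha$ for $\alpha$ gives $|\mu(mn\alpha)/(mn)-\mu(n\alpha)/n|\le2c/n$. By symmetry, $\mu(m\alpha)/m$ and $\mu(n\alpha)/n$ differ by at most $2c/m+2c/n$. Hence, $\nu(\alpha)=\lim_n\mu(n\alpha)/n$ exists, and $|\nu-\mu|\le2c$.

The function $\nu$ inherits the properties of $\mu$ listed above. Moreover, $\nu(t\alpha)=t\nu(\alpha)$ holds for positive integers $t$, hence for positive rationals, and by continuity for positive reals. Thus, $\cone(\phi)=\{\alpha\mid\nu(\alpha)\le0\}$ is a closed monotone cone. Since $\mu(\alpha)<0$ implies $\alpha\in\sol$, which in turn implies $\mu(\alpha)\le0$, the inclusions hold with $\kappa=2c+1$.
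\end{proof}

We call $\cone(\phi)$ the \emph{limit cone} of $\phi$. One can locate a point $\alpha$ relative to it by solving the game for a large multiple of $\alpha$. However, the required multiple is unbounded, as $\alpha$ may be arbitrarily close to the boundary. Blocks of two different lengths avoid this problem.

\begin{theorem}
\label{thm:sign}
From a PLTL formula $\phi$, one can construct an algorithm that runs in time $2^{O(|\alpha|)}$ on inputs $\alpha\in\nats_+^V$, accepts if $\alpha$ is in the interior of $\cone(\phi)$, and rejects if $\alpha\notin\cone(\phi)$. The constant in the exponent depends on $\phi$.
\end{theorem}

\begin{proof}
Given $\alpha$, define $g$ for $x\in X$ and $y\in Y$ by
\[
\begin{array}{lll}
g_x(i)=i+2\alpha(x), & g_y(i)=i+2\alpha(y)-1 & \text{if $i$ is even,}\\
g_x(i)=i+2\alpha(x)-1,\quad & g_y(i)=i+2\alpha(y) & \text{if $i$ is odd.}
\end{array}
\]
Let even blocks have length $L_0$ and odd blocks length $L_1$, both multiples of $c$, and let $L=L_0+L_1$. The algorithm accepts if Player~$O$ wins the resulting game. By Lemma~\ref{lem:blocks}, this does not depend on $L_0$ and $L_1$.

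If block $i$ is $[s,s']$, then block $i+2\alpha(z)$ ends at $s'+L\alpha(z)$ and its predecessor ends at $s-1+L\alpha(z)$. So, in even blocks the ranges lie between those of the valuations $L\alpha$ and $L\alpha+L_0\mathbf e$. In odd blocks, they lie between those of $L\alpha-L_1\mathbf e$ and $L\alpha$. Therefore,
\[
L\alpha-L_1\mathbf e\in\sol\quad\Longrightarrow\quad\text{Player~$O$ wins}\quad\Longrightarrow\quad L\alpha+L_0\mathbf e\in\sol .
\]
If $\alpha$ is in the interior of $\cone(\phi)$, take $L_1=c$ and $L_0$ so large that $L\alpha-(c+\kappa)\mathbf e\in\cone(\phi)$. Theorem~\ref{thm:cone} and the first implication show that she wins. Conversely, if she wins, take $L_0=c$. The second implication gives $\alpha+((c+\kappa)/L)\mathbf e\in\cone(\phi)$ for arbitrarily large $L$, so $\alpha\in\cone(\phi)$.

It remains to solve the game for $L_0=L_1=c$ in time $2^{O(|\alpha|)}$. Cut the play into \emph{chunks} of length $N=2c(|\alpha|+1)$. The pattern of ranges is the same in every chunk, and no range extends beyond the next chunk. Let $v_j$ record the truth values of all subformulas at position $jN$. By induction, the truth values in chunk $j$ of a subformula $\psi$ of height $h$ are determined by the letters of chunks $j,\ldots,j+h$ and by the values of the subformulas of $\psi$ in $v_{j+1},\ldots,v_{j+h}$. Indeed, a next operator or a parameterized operator needs its operand in chunks $j$ and $j+1$. An until or a release needs its operands in chunk $j$ and its own value in $v_{j+1}$.

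Let $h$ now be the height of $\phi$. The letters of chunks $j,\ldots,j+h$ then determine a \emph{rule} for each subformula $\psi$. It maps the values of the proper subformulas of $\psi$ in $v_{j+1},\ldots,v_{j+h}$ to one of three outcomes: $\psi$ is true at $jN$, it is false at $jN$, or it has the same value as at $(j+1)N$. The last outcome is used exactly for an until or release that is not settled within chunk $j$. An until that is deferred forever is false, and a release that is deferred forever is true.

Let $\tau_j$ be the tuple of these rules. It can be computed in time polynomial in $N$, and it belongs to a finite set that depends only on $\phi$. By induction on subformulas, a sequence $\tau_0\tau_1\cdots$ determines $v_0v_1\cdots$. The set of sequences that make $\phi$ true in $v_0$ is definable in monadic second-order logic, independently of $\alpha$. Fix a deterministic parity automaton for it. Storing its state, the position in the current chunk, and the last $h+1$ chunks gives a parity game with $2^{O(N)}$ vertices and a fixed number of colors. Such a game is solvable in time polynomial in its size.
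\end{proof}

\section{Measuring Ratios of Parameters}
\label{sec:measure}

We now turn to the construction of formulas with a prescribed solution space. From here on, $X$ and $Y$ are both non-empty. For a positive valuation $\alpha$, let $\rho(\alpha)$ be the matrix $(\alpha(x)/\alpha(y))_{x\in X,y\in Y}$. Matrices are compared entrywise. The \emph{height} of a rational matrix is the largest numerator or denominator of its entries in lowest terms. We call $\alpha$ \emph{$K$-balanced} if it is positive and $\alpha(z)\le K\alpha(z')$ for all $z,z'\in V$.

\begin{theorem}
\label{thm:measure}
Let $K\in\nats_+$, and let $D$ be a set of positive rational $X\times Y$ matrices that is decidable in time $2^{O(N)}$ on matrices of height $N$. There is a PLTL formula $\phi$ such that the following holds for every $K$-balanced $\alpha\in\nats_+^V$.
\begin{enumerate}
\item If $D$ contains every rational matrix $M\ge\rho(\alpha)$, then $\alpha\in\sol(\phi)$.
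\item If $D$ contains no matrix $M\le\rho(\alpha)$, then $\alpha\notin\sol(\phi)$.
\end{enumerate}
The formula is computable from $K$, a machine for $D$, and its time bound.
\end{theorem}

Intuitively, Player~$O$ can demonstrate $P/Q\le\alpha(x)/\alpha(y)$ by letting $Q$ steps of length at most $\alpha(x)$ cover $P$ steps of length at least $\alpha(y)$. To count the steps and to run a machine for $D$, we store a tape in the last $\alpha(y)$ positions of the play. Reading it means looking back by exactly $\alpha(y)$ positions, but $y$ only gives a lower bound on that distance. So, if Player~$O$ is accused of misreading, she has to start a new demonstration, anchored at the position she claims to have read. This requires a new tape. If she lied, then she gains nothing. If she was honest, then she gains some tolerance, a shorter tape suffices, and the regress eventually ends. Finally, $Q$ may be much larger than her tape is long. For this reason, Player~$I$ keeps a second tape.

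We describe the game in terms of a \emph{referee}, a deterministic finite automaton that reads signals sent by the players. In each round, Player~$O$ also has to output the referee's new state, which is an LTL condition. Thus, the formula can refer to this state. Whenever the rules ask a player for one of finitely many options, the referee reads it off that player's current move, so it cannot be refused. The referee does not depend on $\alpha$.

There is one \emph{gadget} for each pair $(x,y)\in X\times Y$. When discussing it, we write
\[
\xi=2K\alpha(x),\qquad\eta=\alpha(y),\qquad r=\xi/\eta,\qquad R=2K^2 .
\]
Then $2\le r\le R$. We write $\F_{\le\xi}$ for $2K$ nested operators $\F_{\le x}$. Intervals of positions contain only integers.

\subsection{Tapes}

A tape is born at some position and lives until it is discarded. One of the players is its \emph{keeper}. The keeper emits \emph{ticks} $0,1,2,\ldots$, at most one per position, with tick $0$ at birth. Let $\tick(s)$ be the number of the last tick at or before $s$, and let $\tick(s)=-1$ for all integers $s$ before the birth.

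At tick $i$, a symbol $\wrt_i$ from a fixed alphabet with several tracks is written. Initially, the keeper fills designated tracks, and the others are blank. This continues until the keeper flags a symbol $\wrt_{n-1}$ as the last one, which fixes the \emph{length} $n$ of the tape. At every tick $i\ge n$, the keeper announces a symbol $\rd_i$. The announcement is \emph{correct} if $\rd_i=\wrt_{i-n}$. The referee then computes $\wrt_i$ from $\rd_i$ and its state, preserving the flag. Each flagged symbol ends a \emph{revolution}.

If the announcements are correct, then the referee repeatedly scans and rewrites a word of length $n$. We store integers with the least significant digit first, in a base so large that one track holds all integers of absolute value at most $3Rn$. In one revolution, the referee can add to a track a bounded number, or bounded multiples of other tracks, and detect an overflow. In finitely many revolutions, it can simulate a step of a fixed Turing machine working on one or several tapes. (To move a head to the left, it advances an auxiliary mark until that mark is next to the head.) With enough tracks, the machine may use space linear in the total length of the tapes.

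Let $j(t)=\max\{\tick(t)-n,-1\}$, which is $-1$ throughout the first revolution. Define $W_t$ to be the set of integers $s\le t$ for which there is a $k\in\{0,1,2\}$ such that
\begin{itemize}
\item $\tick(s)\equiv j(t)+k\pmod 4$, and
\item if $j(t)\ge0$, then $\tick(s)\ge k$ and $\wrt_{\tick(s)-k}=\rd_{\tick(t)}$.
\end{itemize}
At every position $t$ in the life of the tape, the keeper implicitly makes the \emph{claim} that $t-\eta\in W_t$. True claims certify the announcements, and an honest keeper can make them true with room to spare.

\begin{lemma}
\label{lem:tape}
\begin{enumerate}
\item If all claims up to position $t$ are true, then all announcements up to $t$ are correct.
\item For every integer $1\le m\le\eta$, the keeper can \emph{run the tape at rate $m$}: its length is $m+1$, all announcements are correct, each revolution takes at most $2\eta$ positions, and $W_t$ always contains every integer $s$ with $|s-(t-\eta)|\le\eta/m$.
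\end{enumerate}
\end{lemma}

\begin{proof}
1.) The difference $\tick(t-\eta)-j(t)$ is $0$ at birth and changes by at most one per position. A true claim implies that it is not congruent to $3$ modulo $4$. Hence, it stays in $\{0,1,2\}$ and equals the $k$ witnessing the claim. For $j(t)\ge0$, we obtain $\rd_{\tick(t)}=\wrt_{j(t)}=\wrt_{\tick(t)-n}$.

2.) Let $t_0$ be the birth. The keeper places tick $i$ at $t_0+\lceil i\eta/m\rceil$, chooses $n=m+1$, and announces correctly. A revolution takes at most $\lceil(m+1)\eta/m\rceil\le2\eta$ positions. We have $\tick(s)=\max\{\lfloor(s-t_0)m/\eta\rfloor,-1\}$. Let $i=\tick(t)-m$, so that $j(t)=\max\{i-1,-1\}$. If $|s-(t-\eta)|\le\eta/m$, then $s\le t$ and $\lfloor(s-t_0)m/\eta\rfloor\in\{i-1,i,i+1\}$. Thus, $k=\tick(s)-j(t)$ is in $\{0,1,2\}$ and witnesses $s\in W_t$.
\end{proof}

\subsection{Walks}

A \emph{task} is a pair $(t,W)$ of a position $t$ and a set $W$ of integers that are at most $t$. In a \emph{walk} for this task, Player~$O$ places $x$-marks $A_1<\cdots<A_Q$ and $y$-marks $B_2<\cdots<B_P$ at positions after $t$. We count $B_1=t$ as a $y$-mark. She ends the walk by declaring an $x$-mark to be the last one when she places it, so $B_P\le A_Q$. The pair $(P,Q)\in\nats_+^2$ is the \emph{count} of the walk. The walk is \emph{valid} if it ends and
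\begin{itemize}
\item[(W1)] $A_{i+1}-A_i\le\xi$ and $B_{i+1}-B_i\ge\eta$ for all consecutive marks, and
\item[(W2)] there are positions $s\le s'$ with $[s,s']\subseteq W$, $s\le t-\eta$, and $A_1\le s'+\xi$.
\end{itemize}

\begin{lemma}
\label{lem:walk}
Let $(t,W)$ be a task, let $P,Q\in\nats_+$, and let $\Delta=P\eta-Q\xi$.
\begin{enumerate}
\item If a walk with count $(P,Q)$ is valid, then the interval in \textup{(W2)} satisfies $s'\ge t-\eta+\Delta$. If, in addition, $W$ is a singleton or $t-\eta\notin W$, then $P/Q\le r$.
\item Let $\Delta^+=\max\{\Delta,0\}$. If $t\ge\eta$ and $[t-\eta,t-\eta+\Delta^+]\subseteq W$, then the marks $A_i=t-\eta+\Delta^++i\xi$ and $B_i=t-\eta+i\eta$ form a valid walk with count $(P,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) We have $t+(P-1)\eta\le B_P\le A_Q\le s'+Q\xi$. In both special cases, $s\le t-\eta$ forces $s'\le t-\eta$, and hence $\Delta\le0$.

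2.) We have $A_1>t$, since $\xi>\eta$, and $B_P\le A_Q$, since $\Delta\le\Delta^+$. The given interval witnesses (W2).
\end{proof}

\subsection{The Formula}

The purpose of a gadget is to output a fraction. We will see that Player~$O$ can keep this fraction at least $r$, and that Player~$I$ can keep it at most $r$.

\paragraph{Episodes.}
A gadget is started at some position $s_0$. Player~$O$ picks a position $t\ge s_0$, and the first \emph{episode} of the gadget begins at $t+1$ with the task $(t,\{s_0\})$. In each episode, she performs a walk for its task, whose count we denote by $(P,Q)$. At the first position of an episode, she declares it to be small or large. A \emph{small} episode outputs $P/1$ if $Q=1$ and $P\le R$, and has no output otherwise. A \emph{large} episode proceeds as follows, concurrently with the walk.
\begin{enumerate}
\item At its first position, a tape kept by Player~$O$ is born. She initializes it with two numbers $p,q\in\nats$. Let $n_O$ be its length. At the position following her first revolution, Player~$I$ either starts a blank tape, whose length we call $n_I$, or he declines, in which case $n_I=0$.

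\item Let $P'$ and $Q'$ be the numbers of $y$-marks and $x$-marks so far. The referee maintains the \emph{balance} $P'q-Q'p$ on her tape, and a counter for $Q'$ on each tape. To this end, it collects the marks of the walk in one buffer per tape, with room for ten marks of each kind. At the end of a revolution the buffer is emptied, and its content is processed during the next revolution. The buffer of a declined tape is dropped. If a buffer or the balance overflows, then the episode has no output. An overflow of a counter for $Q'$ is merely recorded.

\item Once the walk has ended and all marks are processed, the referee checks that $1\le q\le n_O$ and $Pq-Qp=1$. If this fails, there is no output. Otherwise, Player~$I$ dictates two numbers $a$ and $b$ onto the longer tape. The episode outputs $a/b$ if
\begin{equation}
\label{eq:legal}
1\le b\le\min\{Q,\,n_O+n_I\}\qquad\text{and}\qquad p/q<a/b\le R,
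\end{equation}
and it outputs $R/1$ otherwise. The counter on the longer tape suffices for this test.
\end{enumerate}
The tapes stay alive after the output has been produced.

\paragraph{Interruptions.}
If Player~$O$'s tape is alive at $t$, then Player~$I$ may \emph{challenge} it at $t+1$. This discards both tapes, the walk, and the output of the episode. A new episode begins at $t+1$ with the task $(t,W_t)$, where $W_t$ refers to the challenged tape.

If Player~$I$'s tape is alive at $t$, then Player~$O$ may \emph{object} to it at $t+1$. This discards his tape, the walk, and the output, and it aborts the three steps above. She then performs a walk for the task $(t,\{s\le t\mid s\notin W_t\})$, where $W_t$ refers to his tape. The referee counts its marks on fresh tracks of her tape, again using a buffer. It \emph{accepts} if nothing overflows and the count is $(p,q)$. Her tape stays alive and may still be challenged.

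\paragraph{Composition.}
Order the gadgets arbitrarily. The first one is started at position $0$, and each further one is started once its predecessor has an output. When the last gadget has an output, let $M$ be the matrix with $M_{xy}=a/(2Kb)$, where $a/b$ is the output for $(x,y)$. Its height is $O(1+N)$, where $N$ is the total length of the live tapes. So, the referee can run an alternating machine for $D$ on $M$, using these tapes and its own state. Player~$O$ resolves the existential choices and Player~$I$ the universal ones. The referee \emph{accepts} if the machine does. This final computation has tracks of its own, which are erased when it starts. The referee never changes the tracks holding $p$, $q$, or a finished output.

An interruption of a gadget also discards all later gadgets and the final computation, and it revokes acceptance. If several interruptions are signaled at once, then only one takes effect: the earliest gadget has priority and, within a gadget, a challenge has priority. Note that a tape whose interruption is overridden is discarded nevertheless.

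A \emph{timeout} consists of $2\eta+1$ consecutive positions at which, in some gadget, a tape of Player~$I$ is alive, is not being born, and does not end a revolution. The formula $\phi$ states that Player~$O$ outputs the referee's states correctly and that
\begin{itemize}
\item a timeout occurs, or
\item there are finitely many interruptions, the referee accepts after all of them, and the last walk of every gadget that is active in the end is valid.
\end{itemize}

\begin{lemma}
This condition is expressible in PLTL.
\end{lemma}

\begin{proof}
A timeout in the gadget for $(x,y)$ has the form $\F\,\G_{\le y}\G_{\le y}\,\psi$, where $\psi$ is a property of the referee's state. Everything else is LTL-definable, except for validity. To express it, we may assume that there are finitely many interruptions, and hence finitely many walks. The last occurrence of an event $\psi$ is defined by $\psi\wedge\X\G\neg\psi$. So, for the last walk of a gadget, with task $(t,W)$, there are LTL formulas $\mathit{at}_t$ and $\mathit{at}_A$ that hold exactly at $t$ and at $A_1$.

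There is also an LTL formula $\mathit{in}_W$ that holds exactly at the positions in $W$. The kind of the task is visible in the referee's state at $t+1$. The set $\{s_0\}$ is given by the last start of the gadget. For $W_t$ and its complement, let the referee's state at each position $s$ record $\tick(s)$ and $j(s)$ modulo $4$, whether $j(s)\ge0$, the last announcement, and the last three symbols written (as far as they exist). Whether a position $s\le t$ belongs to $W_t$ then depends only on the states at $s$ and $t$ and on whether $s$ precedes the birth of the tape. The latter holds if, and only if, a tape of this gadget and keeper is born in $[s+1,t]$. All of this can be expressed at $s$ using $\mathit{at}_t$.

Condition (W2) now reads
\[
\F\bigl(\G_{\le y}\F\,\mathit{at}_t\ \wedge\ \mathit{in}_W\U(\mathit{in}_W\wedge\F_{\le\xi}\,\mathit{at}_A)\bigr).
\]
For (W1), let the referee number the marks of each kind modulo $3$. At every $A_i$ but the last, we require with $\F_{\le\xi}$ an $x$-mark numbered $i+1$ modulo $3$. At every $B_i$, we require with $\G_{\le y}$ that no position in $[B_i,B_i+\eta]$ directly follows a $y$-mark of this walk numbered $i+1$ modulo $3$.
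\end{proof}

\subsection{The Strategies}

Player~$O$ chooses her walks according to the following fact about Farey fractions.

\begin{lemma}
\label{lem:farey}
For every $r\ge2$ and $\ell\in\nats_+$, there are $p,q,P,Q\in\nats_+$ with
\[
q\le\ell,\qquad Pq-Qp=1,\qquad p/q<r\le P/Q,\qquad P-Qr<1/\ell .
\]
\end{lemma}

\begin{proof}
Let $p/q<r\le p'/q'$ be consecutive among the reduced fractions with denominator at most $\ell$. Then $p'q-q'p=1$ and $q+q'>\ell$~\cite[Chapter~III]{HW79}. Let $(P,Q)=(p'+kp,q'+kq)$, where $k\ge0$ is maximal with $P/Q\ge r$. Then $(P+p)/(Q+q)<r$, and therefore
\[
P-Qr<P-Q\,\frac{P+p}{Q+q}=\frac1{Q+q}<\frac1\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
1.) We give a winning strategy for Player~$O$. She assigns to the task $(t,W)$ of each episode a \emph{level} $\ell\in\{1,\ldots,\eta\}$, maintaining the invariant that $t\ge\eta$ and that $W$ contains every integer $s$ with $0\le s-(t-\eta)<\eta/\ell$. When a gadget is started at $s_0$, she picks $t=s_0+\eta$ and assigns level $\eta$.

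At level $1$, she declares a small episode and performs a walk with count $(\lceil r\rceil,1)$. At a level $\ell\ge2$, she declares a large one and takes $p,q,P,Q$ from Lemma~\ref{lem:farey}. She runs her tape at rate $\ell-1$, so that $n_O=\ell$, writes $p$ and $q$ on it, and performs a walk with count $(P,Q)$. In both cases $0\le\Delta<\eta/\ell$, so she can use the valid walk of Lemma~\ref{lem:walk}.2. If her tape is challenged, then she assigns level $\ell-1$ to the new task, as justified by Lemma~\ref{lem:tape}.2.

Whenever a claim about a tape of Player~$I$ is false, she objects at the next position. The set in the resulting task contains $t-\eta$, and $p\eta-q\xi<0$. So, Lemma~\ref{lem:walk}.2 provides a valid walk with count $(p,q)$, which she performs. In the final computation, she makes the machine accept if she can.

Consider a resulting play without a timeout. The first gadget is interrupted finitely often, as each challenge lowers the level and each episode admits at most one objection. Afterwards, the second gadget is started at most once more, so it is interrupted finitely often as well, and so on. Every tape that is alive in the end revolves forever. Also, all claims about it are true, since it would have been discarded otherwise. By Lemma~\ref{lem:tape}.1, the referee computes correctly on these tapes.

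Next, we exclude harmful overflows. Her marks of each kind are at least $\eta$ apart. A buffer is emptied after at most $3\eta+3\le6\eta$ positions, the worst case being the wait for the first revolution of each tape in turn. So, no buffer overflows. For the balance in a large episode, note that $A_Q=B_P$. At a position $t-\eta+h$ during the walk, we have $P'=\lfloor h/\eta\rfloor$ and $Q'=\lfloor(h-\Delta)/\xi\rfloor$ with $0\le\Delta<\eta$. Hence, $|P'-rQ'|\le r+1$. Furthermore, $0\le Q'(qr-p)\le Pq-Qp=1$. Thus,
\[
|P'q-Q'p|=|q(P'-rQ')+Q'(qr-p)|\le q(R+1)+1\le3Rn_O .
\]
The count $(p,q)$ of an objection fits on her tape, too, since $p<rq\le Rn_O$.

If the last interruption is an objection, then the referee accepts. Otherwise, no objection is in force in the end, and every gadget produces an output. We claim that it is at least $r$. This is clear for $\lceil r\rceil$ and for $R$. If $a/b$ satisfies \eqref{eq:legal}, then
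\[
\frac ab\ \ge\ \frac pq+\frac1{qb}\ \ge\ \frac pq+\frac1{qQ}\ =\ \frac PQ\ \ge\ r .
\]
Hence, $M\ge\rho(\alpha)$, so $M\in D$ and the referee accepts. In both cases, the last walks of the active gadgets are valid. Thus, the play satisfies $\phi$.

\medskip
2.) We give a strategy for Player~$I$ against which $\phi$ cannot be satisfied. He challenges a tape of Player~$O$ exactly if its claim at the previous position is false. When she has written $p$ and $q$, he computes $u=qr-p$. If $0<u\le1$, then he runs a tape at rate $m=\lfloor1/u\rfloor$. This is possible because $u\eta=q\xi-p\eta$ is a positive integer, so $1\le m\le\eta$. Otherwise, he declines. His choice of $a/b$ is given below. In the final computation, he prevents the machine from accepting if he can.

Suppose that a resulting play satisfies $\phi$. By Lemma~\ref{lem:tape}.2, there is no timeout. So, there are finitely many interruptions, the referee accepts after all of them, and the last walks of the active gadgets are valid. As before, all claims about the tapes that are alive in the end are true, and the referee computes correctly on them.

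First, assume that the referee accepts due to an objection. Its walk has count $(p,q)$, so $\Delta=-u\eta$. By Lemma~\ref{lem:walk}.1, there is an interval $[s,s']$ that is disjoint from $W_t$ and satisfies $s\le t-\eta$ and $s'\ge t-\eta-u\eta$. It intersects $[t-\eta-u\eta,\,t-\eta]$. As $u\eta\le\eta/m$, the latter is contained in $W_t$ by Lemma~\ref{lem:tape}.2, a contradiction.

Thus, the referee accepts due to the final computation. Consider the last episode of a gadget. Its task either has a singleton set or stems from a false claim, so $P/Q\le r$ by Lemma~\ref{lem:walk}.1. If the episode is small, then its output is at most $r$. If it is large, then $Pq-Qp=1$, and therefore $Qu\ge1$. Player~$I$ dictates $(a,b)=(P-kp,Q-kq)$, where $k\ge0$ is maximal with $b\ge1/u$. Then $aq-bp=1$, so
\[
\frac pq\ <\ \frac ab\ =\ \frac pq+\frac1{qb}\ \le\ \frac pq+\frac uq\ =\ r .
\]
By maximality of $k$, we have $b-q\le\lfloor1/u\rfloor\le n_I$. This also holds if he has declined, as then $u>1$. Since $q\le n_O$, condition \eqref{eq:legal} is met, and the output is at most $r$.

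Altogether, $M\le\rho(\alpha)$. So, $M\notin D$ and the machine does not accept, which is again a contradiction.
\end{proof}

\section{Trading One Parameter for Another}
\label{sec:tradeoffs}

We now combine the two previous sections, starting with $X=\{x\}$ and $Y=\{y\}$. We write valuations as pairs $(\alpha(x),\alpha(y))$. Let $\opt_\phi(n)$ be the least $k\in\nats$ with $(k,n)\in\sol(\phi)$, and $\infty$ if there is none. This non-decreasing function determines the solution space.

\begin{theorem}
\label{thm:slopes}
Let $\Lambda$ be the set of reals $\lambda\ge0$ for which $n\mapsto\lfloor\lambda n\rfloor$ is computable in time $2^{O(n)}$, and consider PLTL formulas over $X=\{x\}$ and $Y=\{y\}$.
\begin{enumerate}
\item For every $\phi$, either $\opt_\phi(n)=\infty$ for all large $n$, or $\opt_\phi(n)=\lambda n+O(1)$ for some $\lambda\in\Lambda$.
\item For every $\lambda\in\Lambda$, there is a $\phi$ with $\opt_\phi(n)=\lceil\lambda n\rceil$ for all $n\ge1$.
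\end{enumerate}
\end{theorem}

\begin{proof}
1.) By Theorem~\ref{thm:cone}, $(k,n)\in\sol(\phi)$ implies $(k+\kappa,n-\kappa)\in\cone(\phi)$. So, if $\cone(\phi)$ contains no point $(s,1)$ with $s\ge0$, then $\opt_\phi(n)=\infty$ for all $n>\kappa$. Otherwise, let $\lambda$ be the least such $s$. A point $(k,n)$ with $k\ge0$ and $n>0$ is then in $\cone(\phi)$ if, and only if, $k\ge\lambda n$. For $n>\kappa$, Theorem~\ref{thm:cone} yields
\[
\lambda(n-\kappa)-\kappa\ \le\ \opt_\phi(n)\ \le\ \lceil\lambda(n+\kappa)+\kappa\rceil .
\]
If $\lambda$ is rational, then it is in $\Lambda$. If it is irrational, then no point of $\nats_+^2$ is on the boundary of $\cone(\phi)$. So, the algorithm of Theorem~\ref{thm:sign} decides whether $k>\lambda n$. Running it for $k=1,\ldots,\lceil\lambda\rceil n$ determines $\lfloor\lambda n\rfloor$ in time $2^{O(n)}$.

2.) For $\lambda=0$, take a tautology. Otherwise, let $D$ be the set of rationals that are at least $\lambda$. It is decidable in time $2^{O(N)}$: this is trivial for rational $\lambda$, and for irrational $\lambda$ we have $a/b\in D$ if, and only if, $a>\lfloor\lambda b\rfloor$. Apply Theorem~\ref{thm:measure} with $K\ge\max\{\lambda+1,2/\lambda\}$. Add the conjunct $\neg o\wedge\F_{\le x}\,o$ for a fresh output $o$, which excludes $\alpha(x)=0$ and has no other effect.

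Let $n\ge1$ and $k=\lceil\lambda n\rceil$. The valuation $(k,n)$ is $K$-balanced, so it is in $\sol(\phi)$. The valuation $(k-1,n)$ is $K$-balanced unless $k-1=0$. In either case, it is not in $\sol(\phi)$.
\end{proof}

We call $\lambda$ the \emph{slope} of $\phi$. The set $\Lambda$ contains all positive algebraic numbers. It also contains $\pi$, whose digits are computable in polynomial time and which satisfies $|\pi-a/b|>b^{-42}$ for all $b\ge2$~\cite{Mah53}.

Given a formula with a slope $\lambda$ and a positive rational $s$, Theorem~\ref{thm:sign} allows us to compute a true statement among ``$\lambda\le s$'' and ``$\lambda\ge s$''. Equality, however, cannot be detected.

\begin{corollary}
For PLTL formulas with one variable of each kind, it is undecidable whether the slope is $1$, and it is undecidable whether the solution space is semilinear.
\end{corollary}

\begin{proof}
Given a Turing machine, let $\lambda=1+\sqrt2/T$ if it halts after $T\ge1$ steps, and let $\lambda=1$ if it does not halt. The set $D=\{a/b\mid a/b>\lambda\}$ is decidable in time polynomial in $a+b$, uniformly in the machine. Indeed, if $a\le b$, we reject. Otherwise, we simulate $2b$ steps. If the machine has halted, then we know $\lambda$. If not, then $\lambda<1+1/b\le a/b$.

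Theorem~\ref{thm:measure} with $K=4$ yields a formula with $\opt_\phi(n)=\lfloor\lambda n\rfloor+1$ for all $n\ge1$. If the machine does not halt, then the slope is $1$ and the solution space is semilinear. If it halts, then the slope is irrational. In this case, the solution space is not semilinear, since a Presburger-definable function is ultimately affine with rational coefficients on each residue class of some modulus.
\end{proof}

Finally, we consider an arbitrary number $d=|V|\ge2$ of variables. For positive valuations, $\rho(\alpha)\le\rho(\beta)$ holds if, and only if, $\alpha\sqsubseteq t\beta$ for some $t>0$. So, a monotone cone containing $\alpha$ then also contains $\beta$. One obstacle remains: the gadgets measure the ratios independently, so the matrix they produce need not be of the form $\rho(\gamma)$. We overcome it by interpolation.

\begin{lemma}
\label{lem:round}
For every $K$, there is an $N_0$ such that the following holds for all $N\ge N_0$. Let $\alpha,\beta\in\reals^V$ be $K$-balanced, and let $\rho(\alpha)\le M\le\rho(\beta)$ for a rational matrix $M$ of height at most $N$. Then there is a $\gamma\in\nats_+^V$ with $|\gamma|\le N^{6d}$ and $\rho(\alpha)\le\rho(\gamma)\le\rho(\beta)$.
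\end{lemma}

\begin{proof}
Rescale $\beta$ such that $\alpha\sqsubseteq\beta$. Let $\omega(z)=\sqrt{\alpha(z)\beta(z)}$, which is $K$-balanced, and let $\delta(z)=|\ln\beta(z)-\ln\alpha(z)|$. The desired inequalities for $\gamma$ are equivalent to
\begin{equation}
\label{eq:between}
\Bigl|\ln\frac{\gamma(x)}{\gamma(y)}-\ln\frac{\omega(x)}{\omega(y)}\Bigr|\le\frac{\delta(x)+\delta(y)}2\qquad\text{for all $x\in X$ and $y\in Y$.}
\end{equation}
By assumption, \eqref{eq:between} holds with $M_{xy}$ in place of $\gamma(x)/\gamma(y)$. By the pigeonhole principle, there is an $\varepsilon\in\{N^{-5},\ldots,N^{-d-5}\}$ such that no $\delta(z)$ satisfies $\varepsilon\le\delta(z)<N\varepsilon$. Call $z$ \emph{tight} if $\delta(z)<\varepsilon$.

Suppose that there are tight $x_0\in X$ and $y_0\in Y$. Normalize $\omega(y_0)=1$, and put $\gamma(x)=M_{xy_0}$ for tight $x$ and $\gamma(y)=M_{x_0y_0}/M_{x_0y}$ for tight $y$. Then $\ln\gamma$ and $\ln\omega$ differ by at most $\varepsilon$ on these $x$, and by at most $2\varepsilon$ on these $y$. For tight $x$ and $y$, the quotient of $\gamma(x)/\gamma(y)$ and $M_{xy}$ thus has a logarithm of absolute value at most $4\varepsilon\le4N^{-5}$. It is also a fraction of height at most $N^4$. For large $N$, it therefore equals $1$, and \eqref{eq:between} holds for this pair.

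If there is no such pair $x_0,y_0$, then normalize $\omega$ to be $1$ on an arbitrary variable. In both cases, obtain each value $\gamma(z)$ that is still undefined by rounding $\omega(z)\in[1/K,K]$ up to a multiple of $\varepsilon$. This changes the logarithm by at most $K\varepsilon$. Every pair not yet treated contains a variable that is not tight. For it, the left-hand side of \eqref{eq:between} is at most $4K\varepsilon$ and the right-hand side is at least $N\varepsilon/2$, which suffices for large $N$.

The values of $\gamma$ are at most $2K$ and have a common denominator of at most $N^{2d}\cdot N^{d+5}$. Multiplying by it yields integers that are at most $N^{3d+6}\le N^{6d}$.
\end{proof}

\begin{theorem}
\label{thm:universal}
Let $X$ and $Y$ be non-empty and let $d=|V|$. Let $C\subseteq\reals^V$ be a monotone cone such that membership of $\gamma\in\nats_+^V$ in $C$ is decidable in time $2^{O(|\gamma|^{1/(6d)})}$. Then, for every $K\in\nats_+$, there is a PLTL formula whose solution space agrees with $C$ on all $K$-balanced valuations in $\nats_+^V$.
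\end{theorem}

\begin{proof}
For a positive rational matrix $M$, let $N$ be the maximum of its height and $N_0$, and let $Z=\{\gamma\in\nats_+^V\mid|\gamma|\le N^{6d}\}$. Put $M$ into $D$ if there is a $K$-balanced $\alpha'\in\reals^V$ with $\rho(\alpha')\le M$ such that every $\gamma\in Z$ with $\rho(\gamma)\ge\rho(\alpha')$ belongs to $C$.

We can compute $Z\cap C$ in time $2^{O(N)}$. The condition on $\alpha'$ is then a Boolean combination of polynomially many linear inequalities. To decide it, enumerate the position of each ratio $\alpha'(x)/\alpha'(y)$ among the fractions $\gamma(x)/\gamma(y)$ with $\gamma\in Z$, and test each of these polynomially many cases by linear programming. Hence, $D$ is decidable in time $2^{O(N)}$. Let $\phi$ be the formula given by Theorem~\ref{thm:measure}, and let $\alpha\in\nats_+^V$ be $K$-balanced.

If $\alpha\in C$, then $\alpha'=\alpha$ witnesses $M\in D$ for every $M\ge\rho(\alpha)$. So, $\alpha\in\sol(\phi)$. Conversely, if $\alpha\in\sol(\phi)$, then $D$ contains some $M\le\rho(\alpha)$, say with witness $\alpha'$. Lemma~\ref{lem:round} yields a $\gamma\in Z$ with $\rho(\alpha')\le\rho(\gamma)\le\rho(\alpha)$. Then $\gamma\in C$, and thus $\alpha\in C$.
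\end{proof}

The theorem applies, for instance, to the constraints $x^2\ge y_1^2+y_2^2$, $x_1x_2\ge y^2$, and $x^2\ge y_1y_2$ on positive valuations. The last one shows that the restriction to balanced valuations is necessary. If it described a solution space on all of $\nats_+^3$, then hardwiring $y_1=1$ would give a formula with $\opt_\phi(n)=\lceil\sqrt n\,\rceil$ for large $n$, contradicting Theorem~\ref{thm:slopes}.1.

\section{Conclusion}

We have shown that every solution space in PLTL realizability is a cone up to a bounded error. For one variable of each kind, the slopes are exactly the non-negative reals $\lambda$ for which $\lfloor\lambda n\rfloor$ is computable in time $2^{O(n)}$. For more variables of both kinds, and within bounded ratios, every efficiently decidable monotone cone occurs.

Some questions remain. For three or more variables, the exponents in Theorems~\ref{thm:sign} and~\ref{thm:universal} do not match, and we have not classified the limit cones on unbalanced valuations. We also do not know which bounded deviations from the cone are possible, and our proof gives only a non-elementary bound on their size. Finally, our construction makes essential use of both players. It would be interesting to determine the slopes that occur in PLTL model checking.

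\end{document}
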